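# ORTHOGONAL ERRORS OF DECREASING NORM IN FORWARD-BACKWARD SPLITTING METHODS: THE SHARP EXPONENT 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified forward-backward methods of Anh and Hoai converge strongly when the error norms are summable or are $o(t_k)$, where $t_k$ is the Halpern parameter. We determine how far this condition can be weakened for errors that cancel. Given orthogonal errors whose norms decrease to zero, the methods converge for all admissible problems if and only if the sums of $\|e^k\|^{4/3}$ over intervals with $\sum t_k\le 1$ tend to zero. For $t_k=(k+1)^{-\gamma}$, $0<\gamma\le1$, this means $\|e^k\|=o(t_k^{3/4})$. For the same errors, the forward-backward and proximal point methods with a constant step always converge weakly if and only if $\sum\|e^k\|^{4/3}<\infty$. For the class of errors whose partial sums obey an $\ell^q$ bound with a decreasing majorant, the exact exponent is $2q/(q+1)$ in infinite dimensions.

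**Key words:** Monotone inclusion · forward-backward splitting · proximal point algorithm · non-summable errors · counterexample.

**2020 AMS Mathematics Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

Let $H$ be a real Hilbert space. We consider the inclusion

$$0\in Ap+Bp, \tag{1.1}$$

where $A:H\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone and $\Gamma:=(A+B)^{-1}0\ne\emptyset$. Write $J_r=(I+rB)^{-1}$ and $T_r=J_r(I-rA)$. The forward-backward method [11] with errors $e^k$ is

$$x^{k+1}=T_cx^k+e^k,\qquad 0<c<2\alpha. \tag{1.2}$$

For $A=0$ it is the proximal point algorithm. It converges weakly when $\sum\|e^k\|<\infty$; see Rockafellar [13] and Combettes [7].

Strong convergence is obtained by adding a Halpern or steepest-descent term [4, 14, 17, 18]. Simplifying a scheme of Buong and Hoai [6], Anh and Hoai [1] proposed the methods

$$x^{k+1}=T_{r_k}T_c\big[(I-t_kF)x^k+e^k\big] \tag{1.3}$$

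and

$$x^{k+1}=\beta_k(I-t_kF)T_cx^k+(1-\beta_k)T_{r_k}x^k+e^k. \tag{1.4}$$

We take $F:H\to H$ to be $\eta$-strongly monotone and Lipschitz continuous. This covers the operators of [1], which include $F=I$. The target is the unique $p_*\in\Gamma$ with

$$\langle Fp_*,p_*-p\rangle\le0\quad\text{for all }p\in\Gamma. \tag{1.5}$$

Strong convergence to $p_*$ is obtained in [1] under the following conditions:

- (t) $t_k\in(0,1)$, $t_k\to0$ and $\sum t_k=\infty$;
- (r) $c,r_k\in(0,\alpha)$;
- (β) $\beta_k\in[a,b]\subset(0,1)$;
- (e) $\sum\|e^k\|<\infty$ or $\|e^k\|/t_k\to0$.

Other deterministic results use relative errors [16], allow square-summable errors for quasi-contractive maps [8], or give residual bounds and approximate solutions [5, 10]. Like (e), they constrain only the norms of the errors.

Cancellation between errors is used in stochastic approximation. For martingale differences, the supermartingale argument of [12] needs only square-summability. The condition of Kushner and Clark [9], shown to be necessary in [15], asks for small partial sums on intervals where the steps have bounded sum. It concerns iterations whose whole drift is multiplied by a vanishing step, which is not the case in (1.2)–(1.4).

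We ask how much cancellation is worth for these three methods. Let $1\le q\le\infty$, let $\{\sigma_k\}$ be a positive nonincreasing sequence tending to zero, and consider the condition

- (e$_q$) $\ \big\|\sum_{k=m}^{n-1}e^k\big\|\le\big(\sum_{k=m}^{n-1}\sigma_k^q\big)^{1/q}$ for all $m<n$.

For $q=\infty$ the right side is $\sigma_m$. Condition (e$_1$) says only that $\|e^k\|\le\sigma_k$. Orthogonal errors with $\|e^k\|\le\sigma_k$ satisfy (e$_2$). The errors $(-1)^k\sigma_ku$, with $\|u\|\le1$, satisfy (e$_\infty$).

In the spirit of [9], call an interval of integers $[m,n)$ a *window* if $\sum_{k=m}^{n-1}t_k\le1$. Call a sequence $s_k\ge0$ *negligible* if

$$\lim_{m\to\infty}\ \sup\Big\{\sum_{k=m}^{n-1}s_k:\ [m,n)\text{ is a window}\Big\}=0. \tag{1.6}$$

Summable sequences and sequences of order $o(t_k)$ are negligible. For method (1.2) we put $t_k=0$, so that negligible means summable.

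We prove that, in infinite dimensions, each of the three methods tolerates all errors satisfying (e$_q$) if and only if

$$\{\sigma_k^{\nu}\}\text{ is negligible},\qquad \nu=\frac{2q}{q+1}\quad(\nu=2\text{ for }q=\infty). \tag{1.7}$$

Convergence is meant weakly for (1.2) and strongly for (1.3) and (1.4). The equivalence holds for every admissible choice of the parameters. For $q=2$ it holds for each individual orthogonal sequence with norms $\sigma_k$. To our knowledge, both directions are new for orthogonal errors, even for the proximal point algorithm.

The exponent $4/3$ can be understood as follows. A trajectory that turns with speed $\theta$ loses about $\theta^2$ of its squared norm per step. It can keep correlation $\sqrt\theta$ with each of $1/\theta$ consecutive orthogonal errors, and so gains about $\sigma\sqrt\theta$ per step. The two quantities balance at $\theta^2=\sigma^{4/3}$. To realize this balance at all scales with one operator, we use a Gaussian curve traversed with decreasing speed. This device is taken from Bauschke and Tung [3], who used it to study Cesàro means of exact iterates.

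Section 2 contains the basic estimates. Section 3 proves sufficiency and necessity. Section 4 shows that linear problems have a different threshold for (1.2), and that the monotonicity of the error norms cannot be dropped.

## 2. Preliminaries

**Lemma 2.1** (see [2]) *Let $0<r<2\alpha$.*

(i) *$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ for all $x,y\in H$.*

(ii) *$T_r$ is nonexpansive, its fixed point set is $\Gamma$, and for $p\in\Gamma$,*
$$\|T_rx-p\|^2\le\|x-p\|^2-\big(1-\tfrac{r}{2\alpha}\big)\|x-T_rx\|^2 .$$

(iii) *If $u^k-T_ru^k\to0$, then all weak cluster points of $\{u^k\}$ lie in $\Gamma$. If, in addition, $\|u^k-p\|$ converges for every $p\in\Gamma$, then $\{u^k\}$ converges weakly.*

For $k\ge2$, all three methods have the form

$$y^{k+1}=S_ky^k-\lambda_kFw^k+e^k, \tag{2.1}$$

with the following data. The last column defines the effective step $\rho_k$.

| method | $y^k$ | $S_k$ | $\lambda_k$ | $w^k$ | $\rho_k$ |
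|---|---|---|---|---|---|
| (1.2) | $x^k$ | $T_c$ | $0$ | $y^k$ | $c$ |
| (1.3) | $(I-t_{k-1}F)x^{k-1}+e^{k-1}$ | $T_{r_{k-1}}T_c$ | $t_k$ | $S_ky^k=x^k$ | $c+r_{k-1}$ |
| (1.4) | $x^k$ | $\beta_kT_c+(1-\beta_k)T_{r_k}$ | $\beta_kt_k$ | $T_cy^k$ | $\beta_kc+(1-\beta_k)r_k$ |

Conditions (t), (r) and (β) are always assumed for (1.3) and (1.4). We put $a=1$ for (1.2) and (1.3), and $F=I$ for (1.2). Then $S_k$ is nonexpansive, $at_k\le\lambda_k\le t_k$ and $ac\le\rho_k\le2\alpha$. In (1.3) with $e^k\to0$, we have $x^k\to p_*$ if and only if $y^k\to p_*$.

Unless stated otherwise, $C$ denotes positive constants that depend only on $\alpha$, $c$, $a$ and the Lipschitz constant of $F$.

Fix $p\in\Gamma$ and put

$$d_k=\|y^k-p\|^2,\qquad D_k=d_k-\|S_ky^k-p\|^2 .$$

By Lemma 2.1(ii), applied twice for (1.3) and combined with convexity of $\|\cdot\|^2$ for (1.4), we have $\|w^k-p\|\le\|y^k-p\|$ and

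$$\|y^k-S_ky^k\|^2+\|y^k-T_cy^k\|^2+\|y^k-w^k\|^2\le CD_k. \tag{2.2}$$

Lemma 2.1(i) gives

$$d_{k+1}\le d_k-D_k+2\langle e^k-\lambda_kFw^k,\,y^{k+1}-p\rangle. \tag{2.3}$$

Finally, put $h=1/q$ and $\theta_k=\sigma_k^{\nu/2}$, so that $\sigma_k=\theta_k^{1+h}$. For an interval $[m,n)$ we write

$$\Psi=\sum_{k=m}^{n-1}\theta_k^2,\qquad \Theta=\Psi+2\theta_m .$$

**Lemma 2.2** *Assume* (e$_q$) *and $\sigma_m\le1$. For any $u^m,\dots,u^n\in H$,*

$$\Big|\sum_{k=m}^{n-1}\langle e^k,u^{k+1}\rangle\Big|\le2\Theta\max_k\|u^k\|+2\Big(\Theta\sum_{k=m}^{n-1}\|u^{k+1}-u^k\|^2\Big)^{1/2}.$$

*Proof.* Put $m_0=m$, $\vartheta_i=\theta_{m_i}$ and $m_{i+1}=\min\{n,m_i+\lceil1/\vartheta_i\rceil\}$, stopping when $n$ is reached. The block $K_i=[m_i,m_{i+1})$ has at most $2/\vartheta_i$ elements. By (e$_q$), the sum of the errors over any subinterval of $K_i$ has norm at most $\vartheta_i^{1+h}(2/\vartheta_i)^h\le2\vartheta_i$.

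Summation by parts gives

$$\sum_{k\in K_i}\langle e^k,u^{k+1}\rangle=\Big\langle\sum_{k\in K_i}e^k,u^{m_i+1}\Big\rangle+\sum_{m_i<j<m_{i+1}}\Big\langle\sum_{k=j}^{m_{i+1}-1}e^k,\ u^{j+1}-u^j\Big\rangle .$$

There are fewer than $1/\vartheta_i$ indices $j$. So the absolute value is at most

$$2\vartheta_i\max_k\|u^k\|+2\Big(\vartheta_i\sum_{j\in K_i}\|u^{j+1}-u^j\|^2\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality, it remains to show that $\sum_i\vartheta_i\le\Theta$. Every block except the last has at least $1/\vartheta_i$ elements, and hence

$$\sum_{k\in K_i}\theta_k^2\ge\vartheta_{i+1}^2/\vartheta_i\ge2\vartheta_{i+1}-\vartheta_i .$$

Adding these inequalities gives $\Psi\ge\sum_i\vartheta_i-2\vartheta_0$. □

**Lemma 2.3** *Assume* (e$_q$). *Let $[m,n)$ be a window with $m\ge2$ and $\sigma_m\le1$, and put*

$$Y=\max_{m\le k\le n}\|y^k-p\|,\qquad Z=Y+\|Fp\|,\qquad X=\max_{m<l\le n}\Big|\sum_{k=m}^{l-1}\langle e^k,y^{k+1}-p\rangle\Big| .$$

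*Then*

$$\sum_{k=m}^{n-1}D_k\le CZ^2+2X,\qquad X\le C\big(\Theta(1+Z)+\sqrt\Theta\,Z\big). \tag{2.4}$$

*Proof.* On the window, $\|Fw^k\|\le CZ$ and $\sum t_k\le1$. Summing (2.3) gives the first inequality.

By (2.1), (2.2) and $\sigma_k\le\theta_k$, we have $\|y^{k+1}-y^k\|\le C\sqrt{D_k}+Ct_kZ+\theta_k$. Therefore

$$\sum_{k=m}^{n-1}\|y^{k+1}-y^k\|^2\le C(Z^2+X+\Theta).$$

Lemma 2.2, applied to $u^k=y^k-p$ on each $[m,l)$, gives

$$X\le C\big(\Theta Z+\sqrt\Theta\,Z+\Theta\big)+C\sqrt{\Theta X}.$$

The last term is at most $X/2+C^2\Theta/2$, and the second inequality follows. □

**Lemma 2.4** *For every $\varepsilon>0$ there is $M>0$ such that*

$$\langle Fp_*,p_*-y\rangle\le\varepsilon(1+\|y-p_*\|^2)+M\|y-T_cy\|^2\quad\text{for all }y\in H .$$

*Proof.* Otherwise, choose $u^j$ violating the inequality with $M=j$. The left side grows at most linearly in $y$, so $\{u^j\}$ is bounded, and then $u^j-T_cu^j\to0$. A weak cluster point $p$ lies in $\Gamma$ and satisfies $\langle Fp_*,p_*-p\rangle\ge\varepsilon$. This contradicts (1.5). □

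## 3. Main Results

We begin with sufficiency.

**Theorem 3.1** *Let $\{\sigma_k\}$ be positive, nonincreasing and tending to zero. Assume* (e$_q$) *and* (1.7). *Then, for every starting point:*

(i) *the sequence* (1.2) *converges weakly to a point of $\Gamma$;*

(ii) *under* (t), (r) *and* (β), *the sequences* (1.3) *and* (1.4) *converge strongly to $p_*$.*

*Proof.* In this proof, constants may also depend on $p$. By (1.7) and Lemma 2.3, there is a sequence $\delta_m\to0$ such that

$$X\le\delta_m(1+Y^2) \tag{3.1}$$

on every window $[m,n)$ with $m$ large.

(i) Every interval is a window. By (2.3), $d_l\le d_m+2\delta_m(1+Y^2)$ for $m\le l\le n$. If $\delta_m\le1/4$, this gives $Y^2\le2d_m+1$ for every $n$, so $\{y^k\}$ is bounded. The same inequality now yields $\limsup d_l\le\liminf d_m$. Thus $\|y^k-p\|$ converges for every $p\in\Gamma$.

By (2.4), $\sum D_k<\infty$, and so $y^k-T_cy^k\to0$ by (2.2). Lemma 2.1(iii) completes this part.

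(ii) Take $p=p_*$, fix $\varepsilon\in(0,1)$ and put $\varepsilon'=\eta\varepsilon/6$. Write

$$\langle Fw^k,y^{k+1}-p_*\rangle=\langle Fy^k,y^k-p_*\rangle+\langle Fw^k-Fy^k,y^k-p_*\rangle+\langle Fw^k,y^{k+1}-y^k\rangle .$$

By strong monotonicity, Lemma 2.4 and (2.2), the first term is at least $\eta d_k-\varepsilon'(1+d_k)-CMD_k$. By (2.1) and (2.2), the other two are bounded in absolute value by

$$C\sqrt{(1+d_k)D_k}+C(t_k+\sigma_k)(1+d_k).$$

Hence there is $M'$ such that, for all large $k$,

$$\langle Fw^k,y^{k+1}-p_*\rangle\ge\eta d_k-3\varepsilon'(1+d_k)-M'D_k .$$

Eventually $2M'\lambda_k\le1$ and $\eta\lambda_k\le1$, and then (2.3) gives

$$d_{k+1}\le(1-\eta\lambda_k)d_k+\eta\lambda_k\varepsilon+2\langle e^k,y^{k+1}-p_*\rangle. \tag{3.2}$$

Let $[m,n)$ be a window with $m$ large, and iterate (3.2) from $m$ to $l\le n$. The error terms receive the weights $\prod_{k<j<l}(1-\eta\lambda_j)$. These lie in $[0,1]$ and are nondecreasing in $k$. By summation by parts, the error terms contribute at most $4X$. Hence

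$$d_l\le\exp\Big(-\eta a\sum_{k=m}^{l-1}t_k\Big)d_m+\varepsilon+4\delta_m(1+Y^2),\qquad m\le l\le n .$$

If $\delta_m\le1/8$, maximizing over $l$ gives $1+Y^2\le4(1+d_m)$. Thus

$$d_l\le\exp\Big(-\eta a\sum_{k=m}^{l-1}t_k\Big)d_m+\varepsilon+16\delta_m(1+d_m). \tag{3.3}$$

By (t), a tail of the integers splits into consecutive windows $[m_i,m_{i+1})$ on each of which $\sum t_k\ge1/2$. With $\kappa=\exp(-\eta a/2)<1$, inequality (3.3) gives first $\limsup_i d_{m_i}\le\varepsilon/(1-\kappa)$, and then $\limsup_l d_l\le\varepsilon/(1-\kappa)+\varepsilon$. Since $\varepsilon$ is arbitrary, $y^k\to p_*$. □

**Remarks 1**

1.1. For large $k$, one step of (1.3) or (1.4) is a contraction with constant $1-\eta\lambda_k/2$. So, by the comparison argument in [1], any further errors satisfying (e) may be added in part (ii).

1.2. Let $H$ be separable and let the errors be random, with $\mathbb E\|e^k\|^2\le\sigma_k^2$ and $\mathbb E\langle e^j,e^k\rangle=0$ for $j\ne k$. Apply part (ii) in $L^2(\Omega;H)$, with the operators acting pointwise. If $\{\sigma_k^{4/3}\}$ is negligible, then $\mathbb E\|x^k-p_*\|^2\to0$. No independence or martingale property is needed.

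We turn to necessity. Define unit vectors $\xi(\tau)\in L^2(\mathbb R)$ by $\xi(\tau)(s)=\pi^{-1/4}\exp(-(s-\tau)^2/2)$. The curve $\xi$ is smooth, and $\langle\xi(\tau),\xi(\bar\tau)\rangle=\exp(-(\tau-\bar\tau)^2/4)$. Differentiation gives

$$\langle\xi'(\tau),\xi(\bar\tau)\rangle=\frac{\bar\tau-\tau}{2}\exp\Big(-\frac{(\tau-\bar\tau)^2}{4}\Big),\qquad\|\xi'(\tau)\|\le1,\qquad\|\xi''(\tau)\|\le1. \tag{3.4}$$

Fix one of the three methods and its parameters. Given a positive nonincreasing sequence of speeds $\{v_k\}$, put, for $k\ge2$,

$$\tau_2=0,\qquad\Delta_k=\rho_kv_k,\qquad\tau_{k+1}=\tau_k+\Delta_k,\qquad z^k=\xi(\tau_k).$$

**Lemma 3.1** *Let $L^2(\mathbb R)$ be embedded linearly and isometrically in $H$. There are a maximal monotone operator $B$ on $H$ with $0\in B0$ and numbers $g_k\ge0$ with*

$$\sum_{k=m}^{n-1}g_k\le C\Big(v_m+\sum_{k=m}^{n-1}v_k^2\Big)\qquad(2\le m<n), \tag{3.5}$$

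*such that the following holds for $A=0$ and $F=I$. For all errors, all starting points, all $R\ge0$ and all $k\ge2$,*

$$\begin{aligned}\|y^{k+1}-Rz^{k+1}\|^2\le{}&\|y^k-Rz^k\|^2+2\langle e^k,y^{k+1}-Rz^{k+1}\rangle\\&+2\big(R+\|y^{k+1}\|\big)\big(t_k\|y^k\|+Rg_k\big).\end{aligned} \tag{3.6}$$

*Proof.* Consider all pairs

$$\big(R\xi(\tau),\,-Rv_j\xi'(\tau)\big),\qquad R\ge0,\quad j\ge2,\quad\tau\in[\tau_j,\tau_{j+1}].$$

Take two of them, with parameters $(R,j,\tau)$ and $(\bar R,k,\bar\tau)$. By (3.4), the inner product of the differences of their components is

$$\tfrac12R\bar R\,(v_j-v_k)(\bar\tau-\tau)\exp\big(-(\tau-\bar\tau)^2/4\big)\ge0 .$$

So these pairs form a monotone set containing $(0,0)$. Let $B$ be any maximal monotone extension of it.

Put $N=\lceil2\alpha/(ac)\rceil$ and $\hat g_k=v_k^2+v_k-v_{k+N}$. We claim that

$$\|J_r(R\xi(\tau))-R\xi(\tau+rv_k)\|\le CR\hat g_k\quad\text{for }\tau\in[\tau_k,\tau_{k+1}],\ 0<r\le2\alpha. \tag{3.7}$$

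Let $\bar\tau=\tau+rv_{k+N}$. Since $\tau_{k+N+1}-\tau_{k+1}\ge Nac\,v_{k+N}\ge rv_{k+N}$, we have $\bar\tau\in[\tau_j,\tau_{j+1}]$ for some $k\le j\le k+N$. Then $J_r$ maps $R\xi(\bar\tau)-rRv_j\xi'(\bar\tau)$ to $R\xi(\bar\tau)$. Nonexpansiveness and Taylor's formula give

$$\|J_r(R\xi(\tau))-R\xi(\bar\tau)\|\le R\|\xi(\tau)-\xi(\bar\tau)+rv_j\xi'(\bar\tau)\|\le R\big(\tfrac12r^2v_k^2+r(v_k-v_{k+N})\big).$$

Also $\|\xi(\bar\tau)-\xi(\tau+rv_k)\|\le r(v_k-v_{k+N})$. This proves (3.7).

Since $T_r=J_r$, it follows that

$$\|S_k(Rz^k)-Rz^{k+1}\|\le CR\hat g_k. \tag{3.8}$$

For (1.2), this is (3.7) itself. For (1.3), apply (3.7) first at $\tau_k$ with $r=c$, and then at $\tau_k+cv_k$ with $r=r_{k-1}$. For (1.4), apply it at $\tau_k$ with $r=c$ and with $r=r_k$, and use Taylor's formula at $\tau_{k+1}$:

$$\|\beta_k\xi(\tau_k+cv_k)+(1-\beta_k)\xi(\tau_k+r_kv_k)-\xi(\tau_{k+1})\|\le Cv_k^2 .$$

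Let $g_k=C\hat g_k$, with the constant of (3.8). Telescoping gives (3.5). Finally, write

$$y^{k+1}-Rz^{k+1}=\big[S_ky^k-S_k(Rz^k)\big]+\big[e^k-\lambda_kw^k+S_k(Rz^k)-Rz^{k+1}\big].$$

Lemma 2.1(i), inequality (3.8) and $\|w^k\|\le\|y^k\|$ give (3.6). □

**Theorem 3.2** *Let $H$ be infinite-dimensional, and let $\{\sigma_k\}$ be positive, nonincreasing and tending to zero. Fix one of the methods* (1.2)–(1.4) *with any admissible parameters, and suppose that* (1.7) *fails. Then there are errors satisfying* (e$_q$) *and a maximal monotone operator $B$ with $0\in B0$ such that, for $A=0$, $F=I$ and every starting point:*

(i) *in the case of* (1.2), *the sequence $\{x^k\}$ is unbounded;*

(ii) *in the case of* (1.3) *or* (1.4), *the sequence $\{x^k\}$ does not converge strongly to $p_*=0$.*

*If $q=2$, the errors may be any prescribed orthogonal sequence with $\|e^k\|=\sigma_k$.*

*Proof.* We use Lemma 3.1 with $v_k=\varepsilon_k\theta_k$. The nonincreasing sequence $\varepsilon_k\in(0,1]$ will be chosen at the end, and no constant below depends on it. Fix $k_0\ge2$ with $\theta_{k_0}\le\min\{1,1/(2\alpha)\}$, so that $\Delta_k\le1$ for $k\ge k_0$.

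*Step 1a: the errors for general $q$.* Embed $L^2(\mathbb R)$ in $H$ by any linear isometry. Put $\mu=1/(4\alpha+4)$, let $e^k=0$ for $k<k_0$, and let

$$e^k=\mu\theta_k\big(\xi'(\tau_k)-\xi'(\tau_{k+1})\big),\qquad k\ge k_0 .$$

By (3.4), for $k\ge k_0$,

$$\|e^k\|\le2\alpha\mu\,\varepsilon_k\theta_k^2,\qquad\langle e^k,z^{k+1}\rangle\ge\tfrac13\mu\theta_k\Delta_k\ge\tfrac13\mu ac\,\varepsilon_k\theta_k^2. \tag{3.9}$$

We check (e$_q$) on $[m,n)$, where we may assume $m\ge k_0$. Let $l\le n$ be the least index with $\sum_{k=m}^{l-1}\theta_k\ge1$, or $l=n$ if there is none. This sum is at most $2$, so Hölder's inequality gives

$$P:=\sum_{k=m}^{l-1}\theta_k^2=\sum_{k=m}^{l-1}\sigma_k\theta_k^{1-h}\le2\Big(\sum_{k=m}^{n-1}\sigma_k^q\Big)^{1/q}.$$

By (3.9), the sum of the errors over $[m,l)$ has norm at most $2\alpha\mu P$. If $l<n$, then $\theta_l\le\theta_l\sum_{k=m}^{l-1}\theta_k\le P$, and summation by parts bounds the sum over $[l,n)$ by $2\mu\theta_l\le2\mu P$. The total is at most $P/2$, which proves (e$_q$). In this case we put $E=\emptyset$.

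*Step 1b: prescribed orthogonal errors.* Here $\sigma_k=\theta_k^{3/2}$, and (e$_2$) holds with equality. Choose an infinite set of indices $E$ with $1\in E$ and $\sum_{k\in E}\sigma_k<\infty$.

The functions $f_k=\Delta_k^{-1/2}\mathbf 1_{[\tau_k,\tau_{k+1})}$ are orthonormal. Embed $L^2(\mathbb R)$ in $H$ by sending $f_k$ to $e^k/\sigma_k$ for $k\notin E$, and by sending the orthogonal complement of these $f_k$ isometrically into the closed span of $\{e^k:k\in E\}$.

For $k\ge k_0$ we have $\langle f_k,z^{k+1}\rangle\ge\pi^{-1/4}\exp(-1/2)\sqrt{\Delta_k}\ge\frac13\sqrt{\Delta_k}$. For $k\in E$ we use only $\langle e^k,z^{k+1}\rangle\ge-\sigma_k$. Hence, for all $k\ge k_0$,

$$\langle e^k,z^{k+1}\rangle\ge\tfrac13\sqrt{ac\,\varepsilon_k}\;\theta_k^2-2\sigma_k\mathbf 1_E(k). \tag{3.10}$$

In both cases, put $\omega_m=\theta_m+\sum_{k\in E,\,k\ge m}\sigma_k$. This sequence decreases to zero.

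*Step 2: comparison with the curve.* Let $[m,n)$ be a window with $m\ge k_0$ on which $\varepsilon_k$ has a constant value $\varepsilon$. Define $X$ and $Y$ as in Lemma 2.3 with $p=0$, so that $Z=Y$. Put $G=\sum_{k=m}^{n-1}\langle e^k,z^{k+1}\rangle$.

Since the $z^k$ are unit vectors,

$$\|y^m-Rz^m\|^2-\|y^n-Rz^n\|^2\le Y^2+4RY .$$

Summing (3.6) and using (3.5), we get

$$RG\le X+C(R+Y)\big(Y+R\varepsilon^2\Psi+R\theta_m\big).$$

Take $R=\varepsilon^{-3/4}\ge1$. Then $R+Y\le R(1+Y)$, and so

$$G\le\varepsilon^{3/4}X+C(1+Y)\big(Y+\varepsilon^{5/4}\Psi+\varepsilon^{-3/4}\theta_m\big). \tag{3.11}$$

In the case of Step 1a, (3.9) gives $G\ge\varepsilon\Psi/C$ and $X\le C\varepsilon\Psi Y$.

In the case of Step 1b, (3.10) gives $G\ge\varepsilon^{1/2}\Psi/C-2\omega_m$. Moreover, (2.4) and $\sqrt\Theta\,Y\le\Theta+Y^2$ give $X\le C(1+Y)(\Psi+\theta_m+Y)$.

Divide (3.11) by $\varepsilon$ in the first case and by $\varepsilon^{1/2}$ in the second. In both cases,

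$$\Psi\le C_0(1+Y)\big(\varepsilon^{1/4}\Psi+\varepsilon^{-2}(Y+\omega_m)\big), \tag{3.12}$$

where $C_0\ge1$ depends only on $\alpha$, $c$ and $a$.

*Step 3: choice of $\varepsilon_k$.* For (1.3) and (1.4), take $\varepsilon_k=\varepsilon=(4C_0)^{-4}$ for all $k$. Suppose that $x^k\to0$, and hence $y^k\to0$. On every window $[m,n)$ with $m$ large we have $Y\le1$, and (3.12) gives

$$\Psi\le4C_0\varepsilon^{-2}\Big(\sup_{k\ge m}\|y^k\|+\omega_m\Big).$$

The right side tends to zero, so (1.7) holds. This contradiction proves (ii).

For (1.2), the failure of (1.7) means that $\sum\theta_k^2=\infty$. Split $[k_0,\infty)$ into consecutive intervals $K_1,K_2,\dots$ with $\sum_{k\in K_i}\theta_k^2\ge i^3$. Put $\varepsilon_k=1/i$ on $K_i$, and $\varepsilon_k=1$ for $k<k_0$. If $\|x^k\|\le Y_0$ for all $k$, then (3.12) on $K_i$, divided by $\Psi$, gives

$$1\le C_0(1+Y_0)\big(i^{-1/4}+(Y_0+\omega_{k_0})/i\big).$$

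This is false for large $i$, which proves (i). □

**Corollary 3.1** *Let $\{e^k\}$ be an orthogonal sequence of nonzero vectors in $H$ whose norms are nonincreasing and tend to zero.*

(i) *Method* (1.2) *converges weakly for all $A$, $B$ as in* (1.1) *and all $x^1$ if and only if $\sum\|e^k\|^{4/3}<\infty$. The same holds when $A=0$ is fixed.*

(ii) *Fix* (1.3) *or* (1.4), *with parameters satisfying* (t), (r) *and* (β). *The method converges strongly to $p_*$ for all admissible $A$, $B$, $F$ and all $x^1$ if and only if $\{\|e^k\|^{4/3}\}$ is negligible.*

(iii) *For $t_k=(k+1)^{-\gamma}$ with $0<\gamma\le1$, the condition in* (ii) *is equivalent to $\|e^k\|=o(t_k^{3/4})$.*

*Proof.* Parts (i) and (ii) are Theorems 3.1 and 3.2 with $q=2$ and $\sigma_k=\|e^k\|$.

In (iii), the bound $\sigma_k^{4/3}=o(t_k)$ clearly implies negligibility. Conversely, let $k$ be large and put $\ell=\lfloor1/(4t_k)\rfloor\le(k+1)/4$. For $k-\ell<j\le k$ we have $t_j\le2t_k$, so these indices form a window. The sum of $\sigma_j^{4/3}$ over it is at least $\ell\sigma_k^{4/3}$. Hence negligibility forces $\sigma_k^{4/3}/t_k\to0$. □

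**Remarks 2**

2.1. The counterexamples can also be realized by forward steps alone. With $J_\alpha$ from Lemma 3.1, take $A=(I-J_\alpha)/\alpha$ and replace $B$ by $0$. Then $A$ is $\alpha$-inverse strongly monotone and $T_r=(1-r/\alpha)I+(r/\alpha)J_\alpha$. By Taylor's formula, (3.7) holds with $T_r$ in place of $J_r$, and the rest of the proof is unchanged.

2.2. Every nonexpansive map $U$ has the form $I-2\alpha A$ with $A$ $\alpha$-inverse strongly monotone. So, for each fixed $\lambda\in(0,1)$, Corollary 3.1(i) also holds for the Krasnosel'skii–Mann iteration $x^{k+1}=(1-\lambda)x^k+\lambda Ux^k+e^k$, where $U$ ranges over the nonexpansive maps with a fixed point.

## 4. Examples

We first find the threshold of (1.2) for linear problems, that is, for operators whose graphs are linear subspaces.

**Proposition 4.1** *Let $\{e^k\}$ be as in Corollary 3.1. Method* (1.2) *converges strongly to a point of $\Gamma$ for all linear $A$, $B$ and all $x^1$ if and only if $\|e^k\|=o(k^{-3/4})$.*

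*Proof.* For necessity, put $\sigma_k=\|e^k\|$ and $f_k=e^k/\sigma_k$. Let $U$ be the linear map with $Uf_k=f_{k+1}$ that vanishes on the orthogonal complement of $\{f_k\}$. Then $T=(I+U^2)/2$ is firmly nonexpansive and fixes only $0$. So $T=J_c$ for a linear maximal monotone $B$ with $B^{-1}0=\{0\}$.

With $A=0$ and $x^1=0$ we have $x^{n+1}=\sum_{k=1}^n\sigma_kT^{n-k}f_k$. The coordinates of $T^{n-k}f_k$ form a probability distribution with mean $n$ and variance $n-k$. By Chebyshev's inequality, it has mass at least $3/4$ on the indices $i$ with $|i-n|<2\sqrt n$. There are at most $5\sqrt n$ such indices, so

$$\|x^{n+1}\|\ge\tfrac34n\sigma_n\,(5\sqrt n)^{-1/2}\ge\tfrac13n^{3/4}\sigma_n .$$

This proves necessity.

For sufficiency, let $T=T_c$ be linear. The norms $\|T^j(I-T)x\|$ are nonincreasing in $j$, so Lemma 2.1(ii) with $p=0$ gives $\|T^j(I-T)\|\le C(j+1)^{-1/2}$. Since $H$ is the sum of $\Gamma$ and the closure of the range of $I-T$, the sequence $T^jx$ converges strongly for every $x$.

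Given $\delta>0$, choose $m$ with $\sigma_k\le\delta k^{-3/4}$ for $k\ge m$. It suffices to prove that

$$\Big\|\sum_{k=m}^nT^{n-k}e^k\Big\|\le C\delta\quad\text{for }n\ge\max\{m,25\}. \tag{4.1}$$

Indeed, the sum equals $x^{n+1}-T^{n+1-m}x^m$. So (4.1) makes $\{x^n\}$ a Cauchy sequence, and its limit is fixed by $T$.

Put $\ell=\lceil\sqrt n\rceil$ and $K_i=[m,n]\cap(i\ell,(i+1)\ell]$ for $0\le i<\ell$. By orthogonality, partial sums of errors within $K_i$ have norm at most $b_i$, where $b_0=2\delta$ and $b_i=\delta(i\ell)^{-3/4}\ell^{1/2}$ for $i\ge1$. Note that $\sum b_i\le6\delta$. Summation by parts bounds the left side of (4.1) by

$$\sum_ib_i+C\sum_ib_i\sum_{k\in K_i}(n-k+1)^{-1/2}.$$

The indices $k\le n/2$ contribute at most $3$ to each inner sum. If $K_i$ contains an index $k>n/2$, then $i\ell\ge n/4$, and so $b_i\le C\delta n^{-1/2}$. Since $\sum_{k\le n}(n-k+1)^{-1/2}\le2\sqrt n$, estimate (4.1) follows. □

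Take, for example, orthogonal errors with $\|e^k\|=(k\ln(k+1))^{-3/4}$. The proximal point algorithm converges strongly for every linear maximal monotone operator. By Theorem 3.2, it is unbounded for some nonlinear one that has a zero. So Theorem 3.2(i) cannot be proved with linear examples.

Next, we show that orthogonality gives no gain over summability when the errors may be sparse.

**Proposition 4.2** *Let $c>0$, $s_j>0$ and $\sum s_j=\infty$. In $L^2(\mathbb R)$ there are orthogonal errors, with $\|e^{j^3}\|=s_j$ and $e^k=0$ for all other $k$, and a maximal monotone $B$ with $0\in B0$, such that every sequence $x^{k+1}=J_cx^k+e^k$ is unbounded.*

*Proof.* Apply Lemma 3.1 to (1.2) with $v_k=k^{-2/3}$. Then $\sum g_k<\infty$ and

$$\tau_{(j+1)^3+1}-\tau_{j^3+1}\ge c\,\frac{(j+1)^3-j^3}{(j+1)^2}\ge c .$$

Let $e^{j^3}$ be $s_jc^{-1/2}$ times the indicator of $[\tau_{j^3+1},\tau_{j^3+1}+c)$. These functions have disjoint supports. Also $\langle e^k,z^{k+1}\rangle=\kappa\|e^k\|$ for all $k$, where $\kappa>0$ depends only on $c$.

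Suppose that $\|x^k\|\le Y_0$ for all $k$, and take $R=(Y_0+1)/\kappa$ in (3.6). Then

$$2\|e^k\|\le\|x^k-Rz^k\|^2-\|x^{k+1}-Rz^{k+1}\|^2+2R(R+Y_0)g_k,\qquad k\ge2 .$$

Summing gives $\sum s_j<\infty$, a contradiction. □

## 5. Conclusion

For errors satisfying (e$_q$) with a nonincreasing majorant, condition (1.7) is the exact tolerance in infinite dimensions of both methods of Anh and Hoai and of the forward-backward method with a constant step. For orthogonal errors of decreasing norm and $t_k=(k+1)^{-\gamma}$, $0<\gamma\le1$, the requirement $\|e^k\|=o(t_k)$ can be weakened to $\|e^k\|=o(t_k^{3/4})$ and no further. For the same errors, Rockafellar's summability condition can be weakened to $\sum\|e^k\|^{4/3}<\infty$ and no further. We have not obtained a criterion for orthogonal errors with arbitrary norms. Proposition 4.2 shows that it would have to involve the times at which the errors occur, as well as their sizes.
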